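# On the overlap spectrum of extensive-rank symmetric matrix denoising and the fate of the BBP transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In rank-one matrix denoising, the overlap between the signal and a posterior sample is a number. For a Gaussian prior it leaves zero at the Baik–Ben Arous–Péché (BBP) transition. When the hidden factor $X$ has $M\approx\alpha N$ columns, the overlap is an $M\times M$ matrix, whose norm is non-trivial at every signal-to-noise ratio $\lambda$. We ask when this matrix has a bounded inverse, that is, when every direction in the span of $X$ is partly recovered.

We prove that this happens beyond the line $\lambda^{-1/3}+\alpha^{1/3}=1$, which starts at the BBP point. Above it, principal component analysis captures every direction for any sub-Gaussian prior, and we compute its worst overlap exactly. Below it, every estimator misses some direction. The impossibility result and the results on the posterior hold for the Gaussian prior, and for any other prior throughout its denoising phase. They rest on two facts. Posterior samples are asymptotically free with amalgamation over the data. In suitable coordinates, the posterior for the Gaussian prior is a Gaussian measure with a single wall, and the wall ceases to matter above the line.

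## I. Introduction

A large covariance matrix is often cleaned in order to find the directions that generated it, such as the factors behind a market or the patterns in a neural recording. The basic model for this task is

$$Y=S+W,\qquad S=\frac{\sqrt\lambda}{N}XX^\top. \tag{1}$$

The factor $X\in\mathbb R^{N\times M}$ has i.i.d. entries from a centred, unit-variance, sub-Gaussian prior $P_X$. Its columns are called patterns. The noise $W$ is a GOE matrix with off-diagonal variance $1/N$, and $\lambda>0$ is the signal-to-noise ratio (SNR).

**The familiar case: one pattern.** For $M=1$, an eigenvalue leaves the bulk of $Y$ at $\lambda=1$. The squared overlap of the top eigenvector with $X/\sqrt N$ tends to $(1-1/\lambda)_+$ [2, 3]. With a Gaussian prior no estimator does better [4]. One threshold thus governs the spectrum, principal component analysis (PCA) and the posterior.

**The question: all directions at once.** For $M/N\to\alpha>0$, Barbier, Camilli, Ko and Okajima [1] propose two phases. In the *denoising phase*, eigenvalue shrinkage is Bayes-optimal. In the *factorisation phase*, which the Gaussian prior never reaches, individual patterns can be retrieved. They probe both numerically through the overlap matrix

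$$Q=X^\top x/N\in\mathbb R^{M\times M},$$

where $x$ is a posterior sample. They describe the first phase as one in which $X$ is estimated up to a rotation.

The part of $Q$ that does not depend on rotations is its list of singular values. Their mean square is known, since it is equivalent to the minimum mean-square error (MMSE). But an average can hide complete failure in some directions. We therefore ask: *does the smallest singular value of $Q$ stay away from zero, and if not, could another estimator do better?* The answer is a sharp transition at

$$\lambda_\star(\alpha)=(1-\alpha^{1/3})^{-3}. \tag{2}$$

## II. Setting, related literature and main contributions

We assume $0<\alpha<1$, since otherwise $X^\top X/N$ itself has no bounded inverse. We set $c=\lambda^{-1/2}$ and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|A\|_2^2=\operatorname{tr}A^\top A$. Singular values are denoted by $\sigma_k$. Random quantities converge in probability, and "w.h.p." means with probability tending to one.

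### A. Bayesian setting

An *estimator* is a matrix $V(Y,\omega)\in\mathbb R^{N\times M}$ with $\|V\|$ bounded by a constant, where $\omega$ is independent randomness. The PCA estimator $U_+$ consists of the top $M$ eigenvectors of $Y$. Given $Y$, the truth $X$ is itself a posterior sample (the Nishimori identity).

**Definition.** The point $(\alpha,\lambda)$ is in the *denoising phase* of $P_X$ if, at some SNR $\lambda'>\lambda$, there is a function $\hat S(Y)$ commuting with $Y$ such that $\mathbb E\|\hat S-\mathbb E[S\mid Y]\|_2^2\to0$.

This says that eigenvalue shrinkage attains the MMSE at $\lambda'$. For the Gaussian prior it holds everywhere, because the posterior mean commutes with $Y$ by symmetry. For other priors it is conjectured in [1] to hold below the factorisation threshold.

Limits live in a von Neumann algebra $\mathcal M$ with trace $\tau$, and are written in sans serif. We let $\mathcal B=W^*(\mathsf y)$ be the algebra of functions of the limiting data, and $\mathsf E$ the conditional expectation onto it. Given algebras containing $\mathcal B$, a *reduced word* is a product $z_1\cdots z_n$ with $\mathsf Ez_j=0$ and with neighbours taken from different algebras. The algebras are *free over $\mathcal B$* if $\mathsf E$ vanishes on reduced words [5].

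We use two standard results.

**(F1) Strong convergence** [6]. Let $D_N$ be symmetric and independent of finitely many independent GOE matrices. Suppose its spectral law converges, and its spectrum converges to the support of the limit. Then the normalised trace and the norm of every polynomial in these matrices converge to their values for free variables.

By [7] this applies to $D_N=S$. Hence $(Y,S)$ converges strongly to $(\mathsf y,\mathsf s)=(\mathsf s+\mathsf w,\mathsf s)$, whatever the prior.

**(F2) Free convolution** [8, 9]. The law $\rho$ of $\mathsf y$ has a density. Its Stieltjes transform $g(z)=\int\rho(dy)/(z-y)$ extends continuously to the real axis and solves

$$z=\zeta(g):=\frac1g+g+\frac{\alpha}{c-g}. \tag{3}$$

Moreover $\mathsf E\mathsf s=h(\mathsf y)$, where $h(y)=y-2\operatorname{Re}g(y+i0)$.

### B. Related works

**Denoising at extensive rank.** Optimal shrinkage and its error are derived in [9–11]. The Harish-Chandra–Itzykson–Zuber integral behind them is revisited in [12], and other noise laws are treated in [13]. Universality in the prior is discussed in [1, 14]. Barbier and Macris [15] proposed the singular value law of the overlap as the order parameter of a non-rigorous replica method. We know of no previous result on whether this law has a gap.

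**Spectra and eigenvectors.** The splitting of the bulk into two pieces is a known extensive-rank analogue of the BBP transition [11, 16]. Its location (2) is an elementary calculation for which we claim no novelty. Known eigenvector formulas [9, 16] give mean-square overlaps, which do not bound the worst direction from below. Worst-case perturbation theory [17] needs $\lambda>16(1-\sqrt\alpha)^{-4}$ merely to keep the two groups of eigenvalues apart.

**Borrowed ideas.** Our Ward identity is a Schwinger–Dyson equation for Voiculescu's liberation gradient [18], used in the manner of Mermin and Wagner [19]. Our coordinates are a matrix form of the Holstein–Primakoff transformation [20]. A related Gaussian approximation at fixed rank appears in private PCA [21]. We also use a Wiener–Hopf factorisation, as for Chandrasekhar's $H$-equation [22], and a Haagerup-type inequality [23].

### C. Organisation and main contributions

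Section III states the results, which are proved in the following order.

(i) Section IV shows that posterior samples are free over the data. This gives a precise meaning to the effective rotational invariance suggested in [1], and makes the singular value law of $Q$ universal.

(ii) Section V shows that below $\lambda_\star$ every estimator misses a direction.

(iii) Section VI solves the posterior above $\lambda_\star$. It yields the exact overlap spectrum of PCA and the invertibility of $Q$.

Three supporting calculations are in the appendices.

## III. A second line in the phase diagram

### A. The spectrum of the data

Appendix A proves the following.

**Lemma 1.** (a) *If $\lambda<\lambda_\star$, the support of $\rho$ is an interval. In its interior the density is positive and $h$ is analytic.*

(b) *If $\lambda>\lambda_\star$, then $\rho=\rho_-+\rho_+$, with masses $1-\alpha$ and $\alpha$ and supports $[e_1,e_2]$ and $[e_3,e_4]$, where $e_2<e_3$. W.h.p. exactly $M$ eigenvalues of $Y$ lie above the middle of the gap. The function*

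$$\Psi(z)=z-c+\int\frac{\rho_+(du)}{z-u}-\int\frac{\rho_-(dv)}{z-v} \tag{4}$$

*is positive on $(e_2,e_3)$, satisfies $\Psi''<0$ there, and attains its maximum $\Delta$ at an interior point $z_0$.*

In case (b), let $\mathcal C$ be the counterclockwise boundary of the rectangle $[z_0,z_0+L]+i[-L,L]$, with $L$ large.

### B. Statement of the results

**Theorem 1 (freeness over the data).** *Assume the denoising phase. Let $S_0=S$, and let $S_1,\dots,S_n$ be formed from conditionally independent posterior samples. The joint moments of $(Y,S_0,\dots,S_n)$ converge to those of copies of $(\mathsf y,\mathsf s)$ that share $\mathsf y$ and are free over $\mathcal B$. In particular, the empirical singular value law of $Q$ converges to a law $\nu$ that depends only on $(\alpha,\lambda)$.*

**Theorem 2 (transition of the overlap).** (a) *If $\lambda<\lambda_\star$, then $\int s^{-2}\,\nu(ds)=\infty$.*

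(b) *If $\lambda>\lambda_\star$, then $s_\star:=\min\operatorname{supp}\nu>0$, and*

$$\int\frac{\nu(ds)}{s^2}=\frac\lambda\alpha\,\frac{\kappa}{1+\kappa},\qquad \kappa=-\oint_{\mathcal C}\frac{dz}{2\pi i\,\Psi(z)}>0. \tag{5}$$

*For the Gaussian prior, moreover, $\sigma_{\min}(Q)\to s_\star$.*

**Theorem 3 (transition for estimation).** (a) *If $\lambda<\lambda_\star$ and the point is in the denoising phase, every estimator satisfies*

$$\frac1M\sum_k\sigma_k\big(V^\top X/\sqrt N\big)^{-2}\to\infty.$$

*In particular, $\sigma_{\min}(V^\top X/\sqrt N)\to0$.*

(b) *If $\lambda>\lambda_\star$, then for every prior*

$$\sigma_{\min}\Big(\frac{U_+^\top X}{\sqrt N}\Big)^2\to c\Delta=c\max_{e_2<z<e_3}\Big\{z-c-\int\frac{\rho(dy)}{|z-y|}\Big\}>0, \tag{6}$$

*and for all $n\ge1$*

$$\frac1M\sum_k\sigma_k\Big(\frac{U_+^\top X}{\sqrt N}\Big)^{2n}\to\frac{c^n}{\alpha(n+1)}\oint_{\mathcal C}\Psi(z)^{n+1}\frac{dz}{2\pi i}. \tag{7}$$

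### C. Summary and phase diagram

Since $X/\sqrt N$ is well conditioned, Theorem 3 is a statement about principal angles. Above $\lambda_\star$, the largest angle between the PCA subspace and the span of $X$ stays below $\pi/2$. Below $\lambda_\star$, in the denoising phase, it tends to $\pi/2$ for every $M$-dimensional subspace computed from the data. The three rank-one thresholds therefore still coincide at extensive rank. As $\alpha\to0$, formula (6) returns the BBP overlap $1-1/\lambda$.

The inverse moment is discontinuous at the line. It is infinite below $\lambda_\star$, yet smaller than $\lambda/\alpha$ everywhere above it.

For the Gaussian prior, the line divides the single phase of [1] in two. For discrete priors it may lie beyond the factorisation threshold. At $\alpha=1/2$ we have $\lambda_\star\approx114$, while [1] places that threshold near $9.1$ for the Rademacher prior. On that prediction, some combinations of patterns are missed throughout the denoising phase.

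## IV. Effective rotational invariance

### A. A Ward identity without symmetry

A discrete prior cannot be rotated, but a noisy copy of the signal can. We rotate such a copy and then remove the noise.

**Lemma 2.** *Assume the denoising phase. Let $D_0,\dots,D_n$ be matrices depending on $(Y,\omega)$, whose norms have all moments bounded in $N$. Put $F=D_0SD_1\cdots SD_n$, and write $F=L_kSR_k$ to single out the $k$th factor $S$. Then*

$$\operatorname{tr}([Y,S]F)-\sum_k\big\{\operatorname{tr}L_k\,\operatorname{tr}(SR_k)-\operatorname{tr}(L_kS)\,\operatorname{tr}R_k\big\}\to0. \tag{8}$$

*Proof.* For antisymmetric $\Omega$, let $\partial_\Omega$ differentiate a function of a symmetric matrix $J$ in the direction $[\Omega,J]$. With $\Omega^{ij}=e_ie_j^\top-e_je_i^\top$, define

$$\operatorname{div}H=N^{-2}\sum_{ij}\partial_{\Omega^{ij}}H_{ij}.$$

Since $\sum_{ij}(L\Omega^{ij}R)_{ij}=\operatorname{Tr}L\operatorname{Tr}R-\operatorname{Tr}LR^\top$, the sum in (8) is $\operatorname{div}F+O(1/N)$.

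Write $\lambda'=(1+\delta)\lambda$ and $Y'=\delta S+\sqrt\delta\,W'$, with $W'$ a fresh GOE matrix. The statistic $(Y+Y')/\sqrt{1+\delta}$ is sufficient and follows (1) at SNR $\lambda'$. Hence $\bar S=\mathbb E[S\mid Y,Y']$ is $o(1)$-close in mean square to a matrix commuting with $Y+Y'$. Differentiating the joint density $p$ of $(Y,Y')$ in $Y'$ gives

$$\partial_{\Omega^{ij}}\log p=N[Y',\bar S]_{ji}.$$

Let $H(S)$ be a polynomial in $S$, $Y$, the $D_j$, their transposes and normalised traces of their products. With a further GOE matrix $W''$, put

$$\tilde H(Y')=\mathbb E_{W''}H\big((Y'+i\sqrt\delta\,W'')/\delta\big).$$

The complex Gaussian $W'+iW''$ is circularly symmetric, so $\mathbb E_{W'}\tilde H(Y')=H(S)$. The map $H\mapsto\tilde H$ commutes with $\partial_\Omega$, since $W''$ is rotation invariant. Also, $\|\tilde H\|$ has bounded moments. Integrating by parts in $Y'$,

$$\begin{aligned}\mathbb E\operatorname{div}H(S)&=\mathbb E\operatorname{div}\tilde H(Y')=-\mathbb E\operatorname{tr}([Y',\bar S]\tilde H)\\&=\mathbb E\operatorname{tr}([Y,\bar S]\tilde H)+o(1)=\mathbb E\operatorname{tr}([Y,S]H(S))+o(1).\end{aligned}$$

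Now take $H=\Gamma F$, where $\Gamma=\operatorname{div}F-\operatorname{tr}([Y,S]F)$. Then $\operatorname{div}H=\Gamma\operatorname{div}F+N^{-2}\partial_{F-F^\top}\Gamma$, and the last term has expectation $O(N^{-2})$. Therefore $\mathbb E\Gamma^2\to0$. ∎

**Limit points.** We apply the lemma with each $D_j$ a polynomial in $Y$ and in auxiliary matrices, namely $S_1,\dots,S_n$ or $VV^\top$. Every subsequence has a further subsequence along which, almost surely, the norms stay bounded, the moments in (F1) converge, and (8) holds for all monomials.

Fix such an outcome and any subsequential limit of the joint moments. We call this a *limit point*. There (8) is an exact identity for $\tau$. By weak continuity in each $D_j$, it holds for all coefficients in the von Neumann algebra $\mathcal D$ generated by $\mathsf y$ and the auxiliary elements.

Define a positive measure $\pi$ by $\tau(\mathsf s\phi(\mathsf y)\mathsf s\psi(\mathsf y))=\iint\phi(y)\psi(y')\,d\pi$. Identity (8) with $F=\phi(\mathsf y)\mathsf s\psi(\mathsf y)$ reads

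$$(y'-y)\,d\pi=(h(y')-h(y))\,\rho(dy)\rho(dy').$$

For an interval $I$ and $P_I=1_I(\mathsf y)$, it follows that

$$\|P_I[\mathsf y,\mathsf s]P_I\|_2^2=\iint_{I^2}(y-y')^2d\pi\le\rho(I)^2\,|I|\,\operatorname{osc}_Ih. \tag{9}$$

This expresses that rotations among eigenvectors with nearby eigenvalues cost little.

### B. Proof of Theorem 1

Work at a limit point. Apply (8) to $\rho(I)^{-1}P_IFP_I$, for the cells $I$ of a dyadic partition that have positive mass. By (9), the absolute values of the commutator terms sum to at most

$$\|F\|\sum_I\big(|I|\,\rho(I)\operatorname{osc}_Ih\big)^{1/2}.$$

This vanishes as the partition is refined, by Cauchy–Schwarz and the uniform continuity of $h$. Cell averages converge in $L^2(\rho)$ to the conditional expectation $\mathsf E$. Therefore

$$\sum_k\big\{\mathsf E(L_k)\,\mathsf E(\mathsf sR_k)-\mathsf E(L_k\mathsf s)\,\mathsf E(R_k)\big\}=0. \tag{10}$$

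Let $F=z_1\cdots z_n$ be a reduced word alternating between $\mathcal D$ and the algebra $\mathcal A$ of polynomials in $\mathsf s$ and $\mathcal B$. Since $\mathcal B$ is commutative, $\mathsf E(L\phi)\mathsf E(R)=\mathsf E(L)\mathsf E(\phi R)$ for $\phi\in\mathcal B$. The terms of (10) inside each letter thus telescope, giving

$$\sum_{j:\,z_j\in\mathcal A}\big\{\mathsf E(z_1\cdots z_{j-1})\mathsf E(z_j\cdots z_n)-\mathsf E(z_1\cdots z_j)\mathsf E(z_{j+1}\cdots z_n)\big\}=0.$$

We show $\mathsf EF=0$ by induction on $n$. Every term containing a nonempty proper subword vanishes.

- If $n$ is even, exactly one end letter belongs to $\mathcal A$, and the identity reduces to $\mathsf EF=0$.
- If $n\ge3$ is odd, write $\tau(\phi F)=\tau(z_2\cdots z_{n-1}\,z_n\phi z_1)$ for $\phi\in\mathcal B$. Splitting $z_n\phi z_1$ into its mean and its centred part gives two shorter reduced words, so this trace vanishes.

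Thus $\mathcal A$ is free from $\mathcal D$ over $\mathcal B$. By exchangeability, the same argument makes each sample free from all the others. Each pair $(Y,S_k)$ has the law of $(Y,S)$, so all limit points coincide. Finally,

$$\operatorname{Tr}(QQ^\top)^m=\lambda^{-m}\operatorname{Tr}(S_0S_1)^m,$$

which determines $\nu$. ∎

## V. Below the line: every estimator misses a direction

If $V^\top X$ is invertible, there is an oblique projector $\Pi$ onto the span of $X$ along the orthogonal complement of $V$. We show that if $\Pi$ is square integrable, its diagonal in the eigenbasis of the data equals $0$ or $1$ and cannot jump inside a bulk. Since the diagonal averages to $\alpha$, one bulk is not enough.

*Proof of Theorems 2(a) and 3(a).* Put $\xi=X/\sqrt{cN}$, $B=V^\top\xi$ and $K=VV^\top$. At a limit point, the singular value law of $B$ converges to some $\nu_V$. Suppose that $\int s^{-2}d\nu_V<\infty$.

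For $\eta>0$, set $R=(SK+\eta)^{-1}$ and $\Pi=1-\eta R$. Then

$$\begin{gathered}\Pi=\xi(B^\top B+\eta)^{-1}B^\top V^\top,\\ RS=\xi(B^\top B+\eta)^{-1}\xi^\top,\qquad KR=V(BB^\top+\eta)^{-1}V^\top.\end{gathered}$$

For fixed $\eta$ these are uniform limits of polynomials in $S$ and $K$, so they pass to the limit point. The formulas show that $R\mathsf s$ and $\mathsf kR$ are positive, with traces bounded uniformly in $\eta$. They also show that $\tau(\Pi)\to\alpha$ as $\eta\to0$.

Splitting the singular values of $B$ at a level $\varepsilon$ gives, for any finite union of intervals $I$,

$$\|P_I\Pi\|_2\le\varpi(\rho(I)),\qquad \varpi(t)=C\inf_{\varepsilon>0}\Big\{\frac{\sqrt t}\varepsilon+\Big(\int_{s\le\varepsilon}\frac{d\nu_V}{s^2}\Big)^{1/2}\Big\}. \tag{11}$$

The function $\varpi$ does not depend on $\eta$, and $\varpi(t)\to0$ as $t\to0$.

For large $\eta$, expand $R$ as a geometric series and apply (8) to $P_I\Pi P_I$. The result is

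$$\tau(P_I[\mathsf y,\mathsf s]P_I\Pi)=\tau(P_I(1-\Pi))\,\tau(P_I\Pi)-\eta\,\tau(P_IR\mathsf s)\,\tau(P_I\mathsf kR). \tag{12}$$

The spectrum of $\mathsf{sk}$ is nonnegative, so (12) extends to all $\eta>0$ by analyticity.

Fix a compact interval $J$ inside the support of $\rho$. By Lemma 1(a), $h$ is Lipschitz and the density is bounded below on $J$. For an interval $I\subset J$, let $d_I=\tau(P_I\Pi)/\rho(I)$. Combining (9), (11) and (12),

$$|d_I(1-d_I)|\le C_J\,\varpi(\rho(I))+C\eta/\rho(I)^2.$$

Divide $J$ into $n$ intervals of equal mass. Apply this bound to each interval and to each union of two neighbours. Given $\varepsilon<1/10$, take $n$ large and then $\eta$ small. Each $d_I$, and the average of any two neighbouring values, is then within $\varepsilon$ of $\{0,1\}$. Hence all the $d_I$ are close to the same integer.

It follows that $\tau(P_J\Pi)$ is within $\varepsilon$ of $0$ or of $\rho(J)$. By (11), the complement of $J$ contributes at most $\varpi(1-\rho(J))$ to $\tau(\Pi)$. Letting $\eta\to0$, then $\varepsilon\to0$ and $\rho(J)\to1$, we obtain $\alpha\in\{0,1\}$. This is a contradiction.

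So $\int s^{-2}d\nu_V=\infty$ at every limit point, and Theorem 3(a) follows by lower semicontinuity. For Theorem 2(a), take the Gaussian prior and $V=x/\sqrt N$, replaced by zero on the negligible event $\|V\|>3$. ∎

## VI. Above the line: a Gaussian posterior behind a wall

### A. Exact coordinates

Let $Y=U\Lambda U^\top$ have eigenvalues $y_1>\dots>y_N$. Split $\Lambda$ into the top $M\times M$ block $\Lambda_+$ and the remaining block $\Lambda_-$. In this section $i\le M<j$. By polar decomposition of its top block, a posterior sample can be written as

$$\xi=\frac{x}{\sqrt{cN}}=U\begin{pmatrix}A^{1/2}\\ b\end{pmatrix}O,\qquad G:=A+b^\top b. \tag{13}$$

Here $O$ is orthogonal and $A=U_+^\top\xi\xi^\top U_+$.

Let $\tilde{\mathbb P}$ be the Gaussian law under which, for a fresh GOE matrix $W'$,

$$G=\Lambda_+-c+W'_{++},\qquad b_{ji}=\frac{W'_{ji}}{\sqrt{y_i-y_j}}. \tag{14}$$

**Proposition 1.** *For the Gaussian prior, at any $N$ and $\lambda$, the posterior makes $O$ Haar distributed and independent of $(G,b)$. The law of $(G,b)$ is proportional to*

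$$\det(G-b^\top b)^{-1/2}\,\mathbf 1\{G\succ b^\top b\}\;d\tilde{\mathbb P}. \tag{15}$$

*Proof.* The posterior density of $\xi$ is proportional to

$$\exp\Big(-\frac N4\operatorname{Tr}(\xi^\top\xi)^2+\frac N2\operatorname{Tr}\xi^\top(Y-c)\xi\Big). \tag{16}$$

Lebesgue measure becomes a multiple of $\det(A)^{-1/2}\,dA\,db\,dO$. The map $(A,b)\mapsto(G,b)$ has unit Jacobian. The exponent equals

$$-\frac N4\operatorname{Tr}G^2+\frac N2\operatorname{Tr}G(\Lambda_+-c)-\frac N2\sum_{i,j}(y_i-y_j)b_{ji}^2,$$

which is that of (14). ∎

The quartic interaction has disappeared. It remains to decide whether the Gaussian sample reaches the wall, where $G-b^\top b$ becomes singular.

### B. The distance to the wall

From now on $\lambda>\lambda_\star$. Under $\tilde{\mathbb P}$,

$$b=\int_0^\infty e^{s\Lambda_-}W'_{-+}e^{-s\Lambda_+}\frac{ds}{\sqrt{\pi s}}.$$

Because the gap is open, $b$ is uniformly approximable in norm by polynomials in $(\Lambda,W')$. By (F1), $(\Lambda,G,b)$ converges strongly to a triple $(\mathsf y,\mathsf g,\mathsf b)$ built from $\mathsf y$ and a free semicircular element $\mathsf w'$. Let $\mathsf p=1\{\mathsf y>z_0\}$ and $\mathsf a=\mathsf g-\mathsf b^*\mathsf b$. Functions of $\mathsf a$ are taken in $\mathsf p\mathcal M\mathsf p$.

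**Proposition 2.** *For $n\ge0$,*

$$\tau(\mathsf a^n)=\frac1{n+1}\oint_{\mathcal C}\Psi^{n+1}\frac{dz}{2\pi i}. \tag{17}$$

*The bottom of the spectrum of $\mathsf a$ is $\Delta$.*

*Proof.* Take $\mu$ below the spectrum of $\mathsf a$. The operator

$$\begin{pmatrix}\mathsf g-\mu&\mathsf b^*\\ \mathsf b&1\end{pmatrix}$$

is then invertible. The conditional expectations of the diagonal blocks of its inverse are

$$m_+=\mathsf E(\mathsf a-\mu)^{-1},\qquad m_-=1+\mathsf E\,\mathsf b(\mathsf a-\mu)^{-1}\mathsf b^*.$$

This operator is an element $d$ of $\mathcal B$ plus a $\mathcal B$-valued semicircular element. The variance profile $\varsigma$ is $1$ on the top block, $1/(u-v)$ off the diagonal blocks, and $0$ on the bottom block. The Dyson equation $1/m=d-\int\varsigma\,m\,d\rho$ [5] therefore reads, with $\beta=\int m_+d\rho_+$,

$$\begin{aligned}\frac1{m_+(u)}&=u-c-\mu-\beta-\int\frac{m_-(v)\rho_-(dv)}{u-v}=:\Phi_-(u),\\ \frac1{m_-(v)}&=1+\int\frac{m_+(u)\rho_+(du)}{v-u}=:\Phi_+(v).\end{aligned} \tag{18}$$

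Extend $\Phi_\pm$ to complex arguments and multiply them, using

$$\frac1{(z-u)(z-v)}=\frac1{u-v}\Big(\frac1{z-u}-\frac1{z-v}\Big).$$

By (18), all the unknowns cancel:

$$\Phi_-(z)\Phi_+(z)=z-c-\mu+\int\frac{m_+\Phi_-\,d\rho_+}{z-u}-\int\frac{m_-\Phi_+\,d\rho_-}{z-v}=\Psi(z)-\mu.$$

Let $\mu$ be very negative. Then $-\Phi_-/\mu$ is analytic and close to $1$ on and inside $\mathcal C$. Likewise $\Phi_+=1+\beta/z+O(z^{-2})$ is analytic and close to $1$ on and outside $\mathcal C$. Hence

$$\tau\big((\mathsf a-\mu)^{-1}\big)=\beta=\oint_{\mathcal C}\log\Big(1-\frac{\Psi}{\mu}\Big)\frac{dz}{2\pi i}.$$

Expanding in $1/\mu$ gives (17). Summing the exponential series,

$$\tau(e^{-s\mathsf a})=-\frac1s\oint_{\mathcal C}e^{-s\Psi}\frac{dz}{2\pi i}. \tag{19}$$

On the left side of $\mathcal C$,

$$\operatorname{Re}\Psi(z_0+it)=z_0-c-\int\frac{|z_0-y|\,\rho(dy)}{(z_0-y)^2+t^2}\ge\Delta,$$

with equality only at $t=0$. On the other three sides, $\operatorname{Re}\Psi\ge z_0-c-O(1/L)>\Delta$. Since $\Psi'(z_0)=0$ and $\Psi''(z_0)<0$, Laplace's method gives $\tau(e^{-s\mathsf a})\sim Cs^{-3/2}e^{-s\Delta}$ with $C>0$. This identifies the bottom of the spectrum. ∎

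Since $\Delta>0$, the Gaussian sample stays away from the wall. Appendix B deduces the following.

**Lemma 3.** *Take the Gaussian prior and $\lambda>\lambda_\star$.*

(a) *The joint moments of $(\Lambda,A^{1/2},b,b^\top)$ have the same limits under the posterior as under $\tilde{\mathbb P}$.*

(b) *Events of vanishing $\tilde{\mathbb P}$-probability have vanishing posterior probability.*

*Both statements also hold for pairs of conditionally independent samples.*

*Proof of Theorem 3(b).* By Lemma 3(a) and the Nishimori identity, $\mathsf p\mathsf s\mathsf p$ has the law of $\mathsf a$. This is a statement about the universal limit $(\mathsf y,\mathsf s)$.

For any prior, Lemma 1(b) and (F1) show that w.h.p. $U_+U_+^\top$ is a fixed continuous function of $Y$. By (F1), the moments and the spectrum of $U_+^\top SU_+$ converge to those of $\mathsf a$. The squared singular values in (6) and (7) are the eigenvalues of $c\,U_+^\top SU_+$, so Proposition 2 concludes. ∎

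### C. Inverting the overlap

*Proof of Theorem 2(b).* Take two samples from $\tilde{\mathbb P}$, indexed by $0$ and $1$. The algebras $\mathcal A_k=W^*(\mathsf y,\mathsf w'_k)$ are free over $\mathcal B$, and we let $\mathcal M$ be the algebra they generate. Put $\mathsf t_k=\mathsf b_k\mathsf a_k^{-1/2}$. By (13) and Lemma 3(a), $\nu$ is the singular value law in $\mathsf p\mathcal M\mathsf p$ of

$$\mathsf q=c\,\mathsf a_0^{1/2}(\mathsf p+\mathsf r)\,\mathsf a_1^{1/2},\qquad \mathsf r=\mathsf t_0^*\mathsf t_1.$$

We show that $\mathsf r$ has spectral radius below one.

**Step 1: variances.** Evaluate $m_\pm$ at $\mu=0$. Let $\mathcal F:L^2(\rho_+)\to L^2(\rho_-)$ have the positive kernel $m_-(v)m_+(u)/(u-v)$. Appendix C proves that, for $\phi,\psi\in\mathcal B$,

$$\mathsf E(\mathsf t\phi\mathsf t^*)=\mathcal F\phi,\qquad \mathsf E(\mathsf t^*\psi\mathsf t)=\mathcal F^*\psi. \tag{20}$$

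The same operator appears when (18) is differentiated at $\mu=0$. With $f_\pm=\partial_\mu\log m_\pm$ and $\kappa=\partial_\mu\beta=\tau(\mathsf a^{-2})$, we get $f_-=\mathcal Ff_+$ and

$$f_+=(1+\kappa)m_++\mathcal F^*\mathcal Ff_+,\qquad \kappa=\langle m_+,f_+\rangle_{\rho_+}. \tag{21}$$

Both $m_+=\mathsf E\mathsf a^{-1}$ and $f_+=\mathsf E\mathsf a^{-2}/m_+$ lie between positive constants. Thus $\mathcal F^*\mathcal Ff_+\le(1-\varepsilon)f_+$ for some $\varepsilon>0$. Consequently there is $\vartheta<1$ such that any alternating product of $n$ factors $\mathcal F,\mathcal F^*$ has norm at most $C\vartheta^{2n}$ on $L^\infty$.

**Step 2: norms.** We have $\mathsf E\mathsf t_k=0$, since $\mathsf t_k=(1-\mathsf p)\mathsf t_k\mathsf p$. So $\mathsf r^n=z_1\cdots z_{2n}$ is a reduced word. Following [23], let $P_k$ project $L^2(\mathcal M)$ onto the closed span of the reduced words that begin in $\mathcal A_k$. Left multiplication by a centred $z\in\mathcal A_k$ is the sum of

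$$z^+=P_kz(1-P_k),\qquad z^\circ=P_kzP_k,\qquad z^-=(1-P_k)zP_k.$$

Since $P_0P_1=0$, only $4n+1$ terms survive in the expansion of $\mathsf r^n$. Each is a string of $+$ factors, then at most one $\circ$ factor, then a string of $-$ factors. By freeness,

$$\|z_1^+\cdots z_l^+\|^2\le\big\|\mathsf E\big((z_1\cdots z_l)^*z_1\cdots z_l\big)\big\|\le C\vartheta^{2l}.$$

The last bound follows by evaluating the expectation from the inside out with (20). Taking adjoints gives the same bound for the $-$ strings. Hence $\|\mathsf r^n\|\le Cn\vartheta^{2n}$. So $\mathsf q$ is invertible, and $s_\star>0$.

For the Gaussian prior, (F1) gives $\sigma_{\min}(Q)\to s_\star$ under $\tilde{\mathbb P}$. Lemma 3(b) transfers this to the posterior.

**Step 3: the inverse moment.** The geometric series gives

$$c^2\|\mathsf q^{-1}\|_2^2=\sum_{n,l\ge0}(-1)^{n+l}\,\tau\big(\mathsf a_1^{-1}\mathsf r^n\mathsf a_0^{-1}\mathsf r^{*l}\big).$$

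Conjugating $\mathsf w'_1$ by $\mathsf p+e^{i\varphi}(1-\mathsf p)$ preserves the joint law. It fixes both $\mathsf a_k$ and multiplies $\mathsf r$ by $e^{i\varphi}$. Only the terms with $n=l$ therefore survive.

In those terms, the centred part of $\mathsf a_0^{-1}$ produces only reduced words, so $\mathsf a_0^{-1}$ may be replaced by $m_+$. By cyclicity the same then holds for $\mathsf a_1^{-1}$. Using (20) and (21),

$$c^2\|\mathsf q^{-1}\|_2^2=\sum_{n\ge0}\langle m_+,(\mathcal F^*\mathcal F)^nm_+\rangle_{\rho_+}=\frac{\kappa}{1+\kappa}.$$

Dividing by $c^2\tau(\mathsf p)=\alpha/\lambda$ gives the first formula in (5). Multiplying (19) by $s$ and integrating over $s>0$ gives the second. ∎

## VII. Conclusion and perspectives

The BBP transition survives at extensive rank as a statement about the worst direction. On the line $\lambda^{-1/3}+\alpha^{1/3}=1$ the bulk splits, PCA starts to capture the whole span, and the overlap matrix acquires a bounded inverse. In the denoising phase no estimator reaches this goal earlier than PCA.

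We have not treated the line itself, and we have no closed formula for $s_\star$. For non-Gaussian priors, the impossibility result and the identification of the overlap law assume the denoising phase, whose extent we do not determine.

Proposition 1 may have other uses. Above $\lambda_\star$ it provides an approximate posterior sampler that needs only one GOE matrix and elementary linear algebra. Below $\lambda_\star$ the constraint $G\succ b^\top b$ is still convex, which could help with sampling there too. It would also be natural to look for similar coordinates in rectangular models.

## Appendix A: The spectrum of the data

The three roots of (3) sum to $z+c$. For real $g$, the derivative $\zeta'(g)$ has the sign of $\chi(g)-1$, where

$$\chi(g)=g^2+\frac{\alpha g^2}{(g-c)^2}.$$

The function $\chi$ is monotone on $(-\infty,0)$ and on $(0,c)$. So $\zeta$ has one maximum $e_1$ on the first interval and one minimum $e_4$ on the second. On $(c,\infty)$, $\chi$ is strictly convex as a function of $1/g$, with minimum $(\lambda^{-1/3}+\alpha^{1/3})^3$.

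**Case $\lambda<\lambda_\star$.** Here $\zeta$ increases from $-\infty$ to $\infty$ on $(c,\infty)$. For real $z$, non-real roots exist exactly when $z\in(e_1,e_4)$, and there all three roots are simple. By continuity, $g(z+i0)$ follows one root across this interval. That root is non-real, since $\rho$ has a density of total mass one. This proves (a).

**Case $\lambda>\lambda_\star$.** On $(c,\infty)$, $\zeta$ now has a local maximum $e_3$ at a point $\gamma_1$ and a local minimum $e_2$ at a point $\gamma_2>\gamma_1$. Counting roots with multiplicity gives $e_1<e_2<e_3<e_4$. As before, the density vanishes off $(e_1,e_2)\cup(e_3,e_4)$. On each of these intervals it is either positive throughout or zero throughout.

All four critical values are real. The roots therefore define three analytic functions in each half-plane: $g$, and branches

$$g_1=c-\alpha/z+O(z^{-2}),\qquad g_2=z-(1-\alpha)/z+O(z^{-2}).$$

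The branch $g_1$ maps $(-\infty,e_3)$ onto $(c,\gamma_1)$ and is analytic off $[e_3,e_4]$. The branch $g_2$ maps $(e_2,\infty)$ onto $(\gamma_2,\infty)$ and is analytic off $[e_1,e_2]$.

Since $g=(c-g_1)+(z-g_2)$, Liouville's theorem identifies these two terms as the Stieltjes transforms of $\rho_+$ and $\rho_-$. This gives the masses, and shows that on the gap

$$\Psi=g_2-g_1>\gamma_2-\gamma_1>0.$$

Formula (4) gives $\Psi''<0$. Since $g_k'=1/\zeta'(g_k)$, the derivative $\Psi'$ tends to $+\infty$ at $e_2$ and to $-\infty$ at $e_3$. The maximum is therefore interior.

To count eigenvalues, consider $S+tW$ for $0<t\le1$. After division by $t$, this is model (1) at SNR $\lambda/t^2$, so its limiting gap is open and varies continuously with $t$. For small $t_0$, Weyl's inequality puts exactly $M$ eigenvalues above the gap. Apply (F1) on a fine finite grid in $[t_0,1]$, and Weyl's inequality between grid points. W.h.p. no eigenvalue crosses the gap, which proves (b). ∎

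## Appendix B: Removing the wall

Condition on a sequence of data whose spectra behave as in (F1) and Lemma 1(b). Then $\tilde{\mathbb P}$ is Gaussian with covariance at most $C/N$ in the Frobenius metric. By Proposition 2, the convex event

$$\mathcal E=\{G-b^\top b\succeq\Delta/2,\ \|G\|+\|b\|\le C\}$$

has $\tilde{\mathbb P}$-probability tending to one.

**Proof of Lemma 3(a).** Let $D$ be the weight in (15). The event $\mathcal E$ gives $\tilde{\mathbb E}D\ge e^{-CN}$.

Write $\det(G-b^\top b)$ as the product of its successive Schur pivots. Given $b$, the off-diagonal entries of $G$ and the earlier diagonal entries, each pivot is Gaussian with variance $2/N$. Therefore $\tilde{\mathbb E}D^{3/2}\le(CN^{3/8})^M$. By Jensen's inequality, the relative entropy of the posterior with respect to $\tilde{\mathbb P}$ is at most

$$2\log\frac{\tilde{\mathbb E}D^{3/2}}{(\tilde{\mathbb E}D)^{3/2}}=O(N\log N).$$

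Talagrand's inequality [24] bounds the squared Wasserstein distance to a Gaussian of covariance at most $v$ by $2v$ times the relative entropy. So the posterior can be coupled with a Gaussian sample $(\tilde G,\tilde b)$ such that

$$\mathbb E\big(\|G-\tilde G\|_F^2+\|b-\tilde b\|_F^2\big)=O(\log N).$$

Both samples have bounded operator norms w.h.p. For the posterior this follows from the Nishimori identity. When $\tilde A\succeq\Delta/2$, we also have

$$\|A^{1/2}-\tilde A^{1/2}\|_F\le(2/\Delta)^{1/2}\|A-\tilde A\|_F.$$

All differences thus vanish in $\|\cdot\|_2$, which proves (a).

**Proof of Lemma 3(b).** Theorem 3(b) used only part (a). It shows that $\mathcal E$ also has posterior probability tending to one.

On $\mathcal E$, the function $\log\det(G-b^\top b)$ is $C\sqrt N$-Lipschitz. Extend it to a function $\ell$ on the whole space with the same constant. Gaussian concentration gives $\tilde{\mathbb E}e^{\pm(\ell-\tilde{\mathbb E}\ell)}\le C$.

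The posterior conditioned on $\mathcal E$ has density $\mathbf 1_{\mathcal E}e^{-\ell/2}/\tilde{\mathbb E}[\mathbf 1_{\mathcal E}e^{-\ell/2}]$. This density is therefore bounded in $L^2(\tilde{\mathbb P})$, and Cauchy–Schwarz proves (b). Both arguments extend to pairs by taking products. ∎

## Appendix C: Proof of (20)

Use the posterior (16), and write $U^\top\xi=\binom ab$ without removing the rotation $O$. Put $T=ba^{-1}$ and $A=aa^\top$, which do not depend on $O$. For $i\le M<j$, define the vector field $\mathcal V_{ji}$ by

$$\delta b=e_j(a^{-1}e_i)^\top,\qquad \delta a=-T^\top\delta b.$$

It satisfies $a^\top\delta a+b^\top\delta b=0$, so it preserves $\xi^\top\xi$. If $p$ denotes the density (16), direct differentiation gives

$$\begin{aligned}\mathcal V_{ji}\log p&=-N(y_i-y_j)T_{ji},\\ \mathcal V_{ji}T_{ji}&=(1+TT^\top)_{jj}\,(A^{-1})_{ii},\\ \nabla\!\cdot\mathcal V_{ji}&=2(TA^{-1})_{ji}.\end{aligned}$$

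For continuous $\phi$ and $\psi$, put $w_{ji}=\psi(y_j)\phi(y_i)/(y_i-y_j)$. Let $\Theta$ be a cutoff that equals one w.h.p., is $O(1)$-Lipschitz in $\xi$, and restricts to bounded $\|\xi\|$, $\|a^{-1}\|$, $\|Y\|$ and $1/(y_M-y_{M+1})$. It exists by Theorem 3(b) and Lemma 1(b).

Integrate by parts along $\Theta\sum_{ij}w_{ji}T_{ji}\mathcal V_{ji}$, a vector field of norm $O(\sqrt N)$, and divide by $N^2$. The derivative of $\Theta$ and the terms $\nabla\!\cdot\mathcal V_{ji}$ contribute $O(1/N)$. What remains is

$$\mathbb E\,\frac\Theta N\sum_{ij}\psi(y_j)\phi(y_i)T_{ji}^2=\mathbb E\,\frac\Theta{N^2}\sum_{ij}w_{ji}(1+TT^\top)_{jj}(A^{-1})_{ii}+O(1/N).$$

By Lemma 3(a) and bounded convergence, this tends to

$$\tau(\psi\,\mathsf t\,\phi\,\mathsf t^*)=\iint\frac{\psi(v)m_-(v)\,m_+(u)\phi(u)}{u-v}\,\rho_+(du)\rho_-(dv).$$

The identity extends to bounded $\phi$ and $\psi$ by weak continuity, and is equivalent to (20). ∎
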